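\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\tc}{\tau_{\rm c}}
\newcommand{\Hm}{{\rm H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hv}{\widehat{\mathbf{v}}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\fro}[1]{\big\|#1\big\|_{\mathcal F}}

\begin{document}
\title{A Short Proof of the Error Bounds for Privacy-preserving Channel Estimation in Cell-free Hybrid Massive MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the jointly differentially private Frank-Wolfe (FW) algorithm that Xu, Wang, Zhu and You proposed for channel estimation in a cell-free hybrid massive multiple-input multiple-output (MIMO) system with $K$ users and coherence interval $\tc$. Their main theorem bounds its matrix completion error, both on the set $\Omega$ of observed entries and on the whole matrix. We give an elementary proof that uses one scalar Gaussian variable per iteration. It needs no convergence analysis, random matrix theory or generalization theory. Under the signal normalization on which the original proof relies, both errors are at most $6K^2/|\Omega|$ with probability at least $1-e^{-\tc/2}$, for any number of iterations. This implies every bound in the theorem. The proof also shows that these bounds do not improve on the all-zero estimate. As supplements, we give a similar proof for the algorithm based on singular value decomposition, and a sharper bound on the observed entries for FW with decreasing step sizes.
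\end{abstract}

\section{Introduction}
In cell-free hybrid massive MIMO, each access point (AP) observes only some of its antennas in each time slot. The noiseless received signals form a low-rank matrix, so the channels can be estimated by matrix completion. However, pooling the observations at a central processing unit (CPU) reveals the path losses, and with them the positions of the users.

Joint differential privacy (DP) \cite{kearns} offers a way to limit this leakage. Jain, Thakkar and Thakurta \cite{jain} gave jointly private completion algorithms based on Frank-Wolfe (FW) iteration and on singular value decomposition (SVD). Xu, Wang, Zhu and You \cite{xu} adapted both to noisy channel estimation. Tighter rates were later obtained for a different algorithm under an incoherence assumption \cite{chien}.

The main result of \cite{xu} is its Theorem 3, the error bound for the FW algorithm. The only proof that we know of is the original one, which follows \cite{jain} and has three stages. The first shows that each noisy FW direction is feasible and nearly optimal. It uses a guarantee for private principal components \cite{dwork}, a bound on the spectral norm of a random matrix, and Weyl's inequality. The second is a convergence analysis of inexact FW in the manner of \cite{jaggi}. The third passes from the observed entries to all entries by a generalization theorem for low-rank matrices \cite{srebro}.

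In this paper, we show that a weak form of feasibility already implies the whole theorem, and we prove it directly. The contributions are as follows:
\begin{itemize}
\item We prove \cite[Theorem 3]{xu} from first principles, with a smaller bound, an explicit constant, and a failure probability that does not depend on the number of iterations. The complete proof consists of Lemma \ref{lem_size} and Theorem \ref{thm_FW}.
\item We state the normalization that the original proof uses implicitly, and show that the theorem with absolute constants is false without some such condition.
\item We obtain the SVD bound \cite[Theorem 4]{xu} in the same way, without its spectral gap assumption. We also record the sharper guarantee that FW has with the classical step sizes.
\end{itemize}

Some ingredients are known. FW iterates stay bounded because they are convex combinations, a fact used in \cite{jaggi,jain,xu}. Testing a perturbed matrix at an unperturbed eigenvector is a standard device, found for example in \cite{dwork}, and the all-zero estimate serves as a benchmark in \cite{jain}. What is added here is that one such test controls the size of each update, and that size alone gives the stated bounds. The privacy theorems and the payload scaling corollaries of \cite{xu} are separate statements, which we neither use nor reprove.

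Section II fixes the signal model and Section III recalls the two algorithms. Section IV contains the error analysis, and Section V concludes.

\emph{Notations:} We write $\|\cdot\|_{\mathcal F}$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius, spectral and nuclear norms, and $\langle\mathbf A,\mathbf B\rangle={\rm Re}\,{\rm tr}(\mathbf A^\Hm\mathbf B)$. The matrix $(\mathbf A)_\Omega$ agrees with $\mathbf A$ on $\Omega$ and vanishes elsewhere. $\mathcal N$ and $\mathcal N_{\rm c}$ are the real and the circularly symmetric complex Gaussian laws. As in \cite{xu}, $\widetilde O$ suppresses poly-logarithmic factors, and ``high probability'' means a failure probability that is polynomially small in $\tc$.

\section{System Description}
There are $K$ users and $M$ APs. Each AP has $N_a$ antennas and $N_r<N_a$ radio frequency chains. A coherence interval has $\tc<MN_a$ time slots. The channel matrix $\mathbf H_m\in\mathbb C^{N_a\times K}$ of AP $m$ has $\mathcal N_{\rm c}(0,\beta_{k,m})$ entries in its $k$-th column, and stacking these matrices gives $\mathbf H$. The transmitted matrix $\mathbf S\in\mathbb C^{K\times\tc}$ has $\mathcal N_{\rm c}(0,1)$ entries, and the noise $\N\in\mathbb C^{MN_a\times\tc}$ has $\mathcal N_{\rm c}(0,\sigma^2)$ entries. All these entries are independent. The observation is
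\begin{equation}
\Y=(\X+\N)_\Omega,\qquad \X=\mathbf H\mathbf S,
\end{equation}
where $\Omega$ selects $N_r$ antennas of each AP in each slot. Thus $|\Omega|=MN_r\tc\le MN_a\tc$. A subscript $m$ denotes the block of rows that belongs to AP $m$.

Each AP computes its channel estimate from its block of an estimate $\hX$ of $\X$. The observed error and the generalization error of $\hX$ are
\begin{equation}
\mathcal E_\Omega(\hX)=\frac{\fro{(\hX-\X)_\Omega}^2}{|\Omega|},\qquad
\mathcal E(\hX)=\frac{\fro{\hX-\X}^2}{MN_a\tc}.
\end{equation}

\section{Privacy Preserving Matrix Completion}
In this section, we recall the two algorithms of \cite{xu}. Both take privacy parameters $(\epsilon,\delta)$ and use the level
\begin{equation}\label{equ_L}
L=\sqrt{K\tc N_aB}+\sqrt{N_a\tc\sigma^2},\qquad B=\max_m\sum\nolimits_{k=1}^K\beta_{k,m}.
\end{equation}

\subsection{FW-based Algorithm (Algorithm 1)}
Given the number $T$ of iterations, set
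\begin{equation}\label{equ_mu}
\mu=\frac{16L^2}{\epsilon}\sqrt{\frac TM\ln\frac{2.5T}{\delta}\ln\frac2\delta},\qquad
a=\sqrt\mu\,(M\tc)^{1/4}.
\end{equation}
The step sizes are $\eta^{(1)}=1$ and $\eta^{(n)}=1/T$ for $n\ge2$. Starting from $\X^{(0)}=\mathbf 0$, iteration $n$ has three steps.

1) With the residual $\J^{(n-1)}=(\X^{(n-1)})_\Omega-\Y$, the messages of the APs sum to
\begin{equation}\label{equ_W}
(\J^{(n-1)})^\Hm\J^{(n-1)}+\G^{(n-1)}.
\end{equation}
The perturbation $\G^{(n-1)}$ is a $\tc\times\tc$ Hermitian matrix, independent of the data and of earlier iterations. Its entries on and above the diagonal are independent, with laws $\mathcal N(0,M\mu^2)$ and $\mathcal N_{\rm c}(0,M\mu^2)$ respectively.

2) The CPU finds the largest eigenvalue $(\hl^{(n)})^2$ of (\ref{equ_W}) and a unit eigenvector $\hv^{(n)}$ for it. If this eigenvalue is negative, a case not specified in \cite{xu}, we take $\hl^{(n)}=0$. The CPU broadcasts $\hv^{(n)}$ and $\tl^{(n)}=\hl^{(n)}+a$.

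3) The APs compute their blocks of
\begin{equation}\label{equ_upd}
\X^{(n)}=\Xi\Big((1-\eta^{(n)})\X^{(n-1)}+\eta^{(n)}\Q^{(n)}\Big),\qquad
\Q^{(n)}=-\frac{K}{\tl^{(n)}}\J^{(n-1)}\hv^{(n)}(\hv^{(n)})^\Hm.
\end{equation}
Here $\Xi$ multiplies each block $\mathbf A_m$ of its argument by $\min\{1,L/\|(\mathbf A_m)_{\Omega_m}\|_{\mathcal F}\}$.

The output is $\hX=\X^{(T)}$.

\subsection{SVD-based Algorithm (Algorithm 2)}
The rows of $\Y$ with more than $2N_r\tc/N_a$ non-zero entries are replaced by zeros, which gives $\widetilde\Y$. The CPU broadcasts a matrix $\widehat{\mathbf V}_K$ of $K$ leading orthonormal eigenvectors of a Hermitian Gaussian perturbation of $\widetilde\Y^\Hm\widetilde\Y$. The variance of this perturbation will play no role. The output is
\begin{equation}\label{equ_svd}
\hX=\frac{N_a}{N_r}\widetilde\Y\widehat{\mathbf V}_K\widehat{\mathbf V}_K^\Hm.
\end{equation}

\section{Estimation Error Analysis}
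We first prove the main theorem. The two later subsections are supplements, and its proof does not depend on them.

\subsection{Error Bound of Algorithm 1}
Theorem 3 of \cite{xu} asserts that, with high probability,
\begin{align}
\mathcal E_\Omega(\hX)&=O\left(\frac{4Ka}{|\Omega|}+\frac{K^2}{|\Omega|}+\frac{K^2}{|\Omega|T}+2\sigma^2\right),\label{equ_b1}\\
\mathcal E(\hX)&=\widetilde O\left(\frac{4Ka}{|\Omega|}+\frac{K^2}{|\Omega|}+\frac{K^2}{|\Omega|T}+2\sigma^2+\sqrt{\frac{T(MN_a+\tc)}{|\Omega|}}\right),\label{equ_b2}
\end{align}
and that for $T=O\big(K^{4/3}/(|\Omega|(MN_a+\tc))^{1/3}\big)$,
\begin{equation}\label{equ_b3}
\mathcal E(\hX)=\widetilde O\left(\frac{4Ka}{|\Omega|}+\frac{K^2}{|\Omega|}+2\sigma^2+\frac{2K^{2/3}(MN_a+\tc)^{1/3}}{|\Omega|^{2/3}}\right).
\end{equation}

The setting of that theorem is that the true matrix satisfies the constraint $\|\X\|_{\rm nuc}\le K$ of the least-squares problem \cite[(15)]{xu}. The statement in \cite{xu} does not repeat this condition, but the proof of its Lemma 6 uses it, at the step where the constrained minimizer is said to fit $\Y$ at least as well as $\X$. It is an explicit hypothesis of \cite[Theorem 3.2]{jain}. We need only its consequence $\|\X\|_{\mathcal F}\le K$.

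All three bounds contain the term $K^2/|\Omega|$. Hence it suffices to show that the output has norm $O(K)$.

\begin{lem}\label{lem_size}
For every input $(\Y,\Omega)$ and every $T\ge1$, the output of Algorithm 1 satisfies $\|\hX\|_{\mathcal F}\le\sqrt2K$ with probability at least $1-e^{-\tc/2}$.
\end{lem}
\begin{IEEEproof}
Consider iteration $n$, condition on the earlier ones, and omit the superscripts. Choose a unit vector $\bv$, depending only on $\J$, that maximizes $\|\J\bv\|_{\mathcal F}$. Since $\G$ is independent of $\bv$, the quadratic form
\[
\bv^\Hm\G\bv=\sum_i|v_i|^2G_{ii}+2\sum_{i<j}{\rm Re}(\bar v_iG_{ij}v_j)
\]
is a centered real Gaussian variable. Its variance is
\[
M\mu^2\Big(\sum_i|v_i|^4+2\sum_{i<j}|v_i|^2|v_j|^2\Big)=M\mu^2=\frac{a^4}{\tc}.
\]
Therefore
\begin{equation}\label{equ_z}
z=-\bv^\Hm\G\bv/a^2\sim\mathcal N(0,1/\tc).
\end{equation}
The largest eigenvalue of (\ref{equ_W}) is at least its quadratic form at $\bv$, so $\hl^2\ge\|\J\bv\|_{\mathcal F}^2-a^2z$. Together with $\hl^2+a^2\le\tl^2$, this gives
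\begin{equation}\label{equ_key}
\fro{\J\hv}^2\le\fro{\J\bv}^2\le\hl^2+a^2z\le\max\{1,z\}\,\tl^2.
\end{equation}
Put $\xi_n=e^{\tc(z-1)}$. Then $\mathbb E\{\xi_n\}=e^{-\tc/2}$ by (\ref{equ_z}). Also $\max\{1,z\}\le1+\xi_n$, because $z\le e^{z-1}\le\xi_n$ when $z\ge1$. Since $\|\Q\|_{\mathcal F}=K\|\J\hv\|_{\mathcal F}/\tl$, we obtain $\|\Q^{(n)}\|_{\mathcal F}^2\le K^2(1+\xi_n)$.

The map $\Xi$ only shrinks entries, and the squared norm is convex. Hence (\ref{equ_upd}) yields
\[
\fro{\X^{(n)}}^2\le(1-\eta^{(n)})\fro{\X^{(n-1)}}^2+\eta^{(n)}K^2(1+\xi_n).
\]
By induction, $\|\hX\|_{\mathcal F}^2\le K^2(1+\xi)$, where $\xi$ is a convex combination of $\xi_1,\dots,\xi_T$ with deterministic weights. Markov's inequality gives $P[\xi>1]\le\mathbb E\{\xi\}=e^{-\tc/2}$.
\end{IEEEproof}

\begin{thm}\label{thm_FW}
For every $\X$, $\N$, $\Omega$ and $T\ge1$, with probability at least $1-e^{-\tc/2}$ the output of Algorithm 1 satisfies
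\begin{equation}\label{equ_gen}
\fro{(\hX-\X)_\Omega}\le\fro{\hX-\X}\le\sqrt2K+\fro{\X}.
\end{equation}
If $\|\X\|_{\mathcal F}\le K$, and in particular if $\|\X\|_{\rm nuc}\le K$, then on the same event
\begin{equation}\label{equ_main}
\mathcal E_\Omega(\hX)\le\frac{6K^2}{|\Omega|},\qquad
\mathcal E(\hX)\le\frac{6K^2}{MN_a\tc}\le\frac{6K^2}{|\Omega|},
\end{equation}
and (\ref{equ_b1}), (\ref{equ_b2}) and (\ref{equ_b3}) all hold.
\end{thm}
\begin{IEEEproof}
Lemma \ref{lem_size} and the triangle inequality give (\ref{equ_gen}). Squaring and using $(\sqrt2+1)^2<6$ gives (\ref{equ_main}). Each of the bounds in (\ref{equ_b1})--(\ref{equ_b3}) is a sum of $K^2/|\Omega|$ and nonnegative terms.
\end{IEEEproof}

This completes the proof of \cite[Theorem 3]{xu}. The probability is over the perturbations only, so the result holds for any distribution of the channel noise and of the antenna selection.

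\begin{rem}\label{rem_nec}
Some condition on the size of $\X$ is necessary. Fix all other parameters, take $\beta_{k,m}=\beta$, and let $\beta\to\infty$. Then $\X=\sqrt\beta\,\X_0$, where the law of $\X_0$ is fixed and $(\X_0)_\Omega\ne\mathbf 0$ almost surely. On the event of Lemma \ref{lem_size},
\[
\fro{\hX-\X}\ge\fro{(\hX-\X)_\Omega}\ge\sqrt\beta\,\fro{(\X_0)_\Omega}-\sqrt2K.
\]
Thus both errors grow linearly in $\beta$. By (\ref{equ_L}) and (\ref{equ_mu}), the bounds in (\ref{equ_b1})--(\ref{equ_b3}) grow only as $\sqrt\beta$. Without a normalization, they therefore fail for any constants independent of $\beta$.
\end{rem}

\begin{rem}\label{rem_zero}
On the event of Lemma \ref{lem_size}, replacing $\hX$ by $\mathbf 0$ changes $\sqrt{\mathcal E_\Omega}$ and $\sqrt{\mathcal E}$ by at most $\sqrt{2K^2/|\Omega|}$. So, whatever is assumed about $\X$, each of (\ref{equ_b1})--(\ref{equ_b3}) holds for Algorithm 1 if and only if it holds for the all-zero estimate, up to constants. This is a limitation of the bounds. It does not mean that the algorithm performs poorly.
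\end{rem}

\subsection{Error Bound of Algorithm 2}
Under a gap condition on the singular values of $\widetilde\Y$, Theorem 4 of \cite{xu} bounds $\sqrt{\mathcal E(\hX)}$, with high probability, by a constant times a sum of three nonnegative terms. The first of them is
\[
D=\left(\frac{L^4K^2MN_a^3}{N_r^2\tc^3}\right)^{1/4}.
\]
Again this one term suffices. We need only a routine bound on the received energy.

\begin{lem}\label{lem_energy}
In the model of Section II, with probability at least $1-3e^{-\tc}$,
\[
\fro{\X}\le4\sqrt{MK\tc N_aB}\qquad\text{and}\qquad\fro{\X}+\fro{\N}\le4\sqrt ML.
\]
\end{lem}
\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

\begin{thm}\label{thm_SVD}
With probability at least $1-3e^{-\tc}$, and with no gap condition, the output of Algorithm 2 satisfies
\begin{equation}
\sqrt{\mathcal E(\hX)}\le\frac{8L\sqrt{N_a}}{N_r\sqrt{\tc}}=8D\left(\frac{\tc}{K^2N_r^2MN_a}\right)^{1/4}\le8D.
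\end{equation}
\end{thm}
\begin{IEEEproof}
Sampling, trimming and orthogonal projection do not increase the Frobenius norm. By (\ref{equ_svd}) and Lemma \ref{lem_energy},
\[
\fro{\hX-\X}\le\frac{N_a}{N_r}\big(\fro{\X}+\fro{\N}\big)+\fro{\X}\le\frac{8N_a}{N_r}\sqrt ML.
\]
Now divide by $\sqrt{MN_a\tc}$ and use $\tc<MN_a$.
\end{IEEEproof}

\begin{rem}
One could also read (\ref{equ_b1})--(\ref{equ_b3}) with constants that depend on $K$, $N_a/N_r$ and the signal-to-noise ratio $B/\sigma^2$. Theorem \ref{thm_FW} covers this reading with no normalization. Indeed, Lemma \ref{lem_energy} then gives $\|\X\|_{\mathcal F}^2/|\Omega|\le16KBN_a/N_r=O(\sigma^2)$, and the three bounds follow from (\ref{equ_gen}).
\end{rem}

\subsection{Error Bound with Decreasing Step Sizes}
By Remark \ref{rem_zero}, a bound of smaller order than the error of the all-zero estimate cannot contain the term $K^2/|\Omega|$. In \cite{xu}, that term arises from the choice of step sizes. With the classical step sizes, the standard argument of \cite{jaggi} removes it on the observed entries. We claim no novelty for this argument. We allow a general radius $r$, as the simulations of \cite{xu} do.

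\begin{thm}\label{thm_dec}
Run Algorithm 1 with $\eta^{(n)}=2/(n+1)$, and with $r>0$ in place of $K$ in (\ref{equ_upd}). Fix data with $\|\X\|_{\rm nuc}\le r$ and $\|\Y_m\|_{\mathcal F}\le L$ for all $m$. Then, with probability at least $1-2Te^{-\tc/2}$,
\begin{equation}\label{equ_dec}
\mathcal E_\Omega(\hX)\le\frac{36ra}{|\Omega|}+\frac{32r^2}{|\Omega|(T+1)}+\frac{4\fro{(\N)_\Omega}^2}{|\Omega|}.
\end{equation}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

\section{Conclusions}
This paper has given an elementary proof of the main error bound of \cite{xu}. Evaluating the perturbed Gram matrix at a single vector controls the size of each FW update. The output is a clipped average of these updates, and the triangle inequality then gives both the observed and the generalization error bounds. The bound for the SVD-based algorithm also follows from a size estimate. Consequently, neither bound explains the good performance reported in the simulations of \cite{xu}. With decreasing step sizes, FW has a guarantee on the observed entries that consists only of a privacy term, a term vanishing as $1/T$, and a channel noise term.

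\appendices
\section{Proof of Lemma \ref{lem_energy}}
Let $w_i\sim\mathcal N_{\rm c}(0,b_i)$ be independent, with $b_i\le b$ and $\sum_ib_i\le db$. Since $(1-x/2)^{-1}\le1+x\le e^x$ on $[0,1]$,
\[
\mathbb E\Big\{\exp\Big(\sum_i\frac{|w_i|^2}{2b}\Big)\Big\}=\prod_i\Big(1-\frac{b_i}{2b}\Big)^{-1}\le e^d.
\]
By Markov's inequality, $\sum_i|w_i|^2\le4db$ with probability at least $1-e^{-d}$. Apply this to $\mathbf H$, $\mathbf S$ and $\N$, with $(d,b)$ equal to $(MN_a,B)$, $(K\tc,1)$ and $(MN_a\tc,\sigma^2)$ respectively. In each case $d\ge\tc$. Hence, with probability at least $1-3e^{-\tc}$,
\[
\fro{\mathbf H}\le2\sqrt{MN_aB},\qquad\fro{\mathbf S}\le2\sqrt{K\tc},\qquad\fro{\N}\le2\sqrt{MN_a\tc\sigma^2}.
\]
The lemma follows from $\|\X\|_{\mathcal F}\le\|\mathbf H\|_{\mathcal F}\|\mathbf S\|_{\mathcal F}$ and (\ref{equ_L}).

\section{Proof of Theorem \ref{thm_dec}}
First, we bound the perturbation of one iteration by the usual net argument. A maximal $1/4$-separated subset $U$ of the unit sphere of $\mathbb C^{\tc}$ has at most $9^{2\tc}$ points, by comparison of volumes. Approximating an extreme eigenvector of $\G$ by a point of $U$ changes the quadratic form by at most $\|\G\|_2/2$. Thus $\|\G\|_2\le2\max_{\mathbf u\in U}|\mathbf u^\Hm\G\mathbf u|$. The law (\ref{equ_z}) holds for every fixed unit vector, so
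\[
P\big[\|\G\|_2>8a^2\big]\le2\cdot81^{\tc}e^{-8\tc}\le e^{-\tc/2},\qquad P[z>1]\le e^{-\tc/2}.
\]
With probability at least $1-2Te^{-\tc/2}$, we therefore have $\|\G\|_2\le8a^2$ and $z\le1$ in every iteration. We work on this event.

By (\ref{equ_key}), $\|\J\|_2\le\tl$ in every iteration. Hence all $\Q^{(n)}$ and $\X^{(n)}$ have Frobenius norm at most $r$. Moreover, $\|\J\hv\|_{\mathcal F}^2\ge\hl^2-8a^2$. This is trivial if $\hl=0$, and otherwise follows from $\hl^2=\|\J\hv\|_{\mathcal F}^2+\hv^\Hm\G\hv$. Consequently,
\[
-\langle\J,\Q\rangle=\frac{r\fro{\J\hv}^2}{\hl+a}\ge r\Big(\hl-a-\frac{7a^2}{\hl+a}\Big)\ge r(\tl-9a).
\]
Since $-\langle\J,\X\rangle\le\|\J\|_2\|\X\|_{\rm nuc}\le r\tl$, we get
\begin{equation}\label{equ_o1}
\langle\J,\Q-\X\rangle\le9ra.
\end{equation}

Next, let $h_n=\|\J^{(n)}\|_{\mathcal F}^2-\|(\N)_\Omega\|_{\mathcal F}^2$. The matrix $\J=\J^{(n-1)}$ is supported on $\Omega$, and $(\X-\X^{(n-1)})_\Omega=-\J-(\N)_\Omega$. Therefore
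\begin{equation}\label{equ_o2}
2\langle\J,\X-\X^{(n-1)}\rangle=-2\fro{\J}^2-2\langle\J,(\N)_\Omega\rangle\le-h_{n-1}.
\end{equation}
On the entries in $\Omega_m$, the map $\Xi$ is the Euclidean projection onto the ball of radius $L$ about the origin. This ball contains $\Y_m$, so the projection does not increase the distance to $\Y_m$. With $\eta=\eta^{(n)}$, it follows that
\[
\fro{\J^{(n)}}^2\le\fro{\J+\eta(\Q-\X^{(n-1)})_\Omega}^2.
\]
Expanding the square and using (\ref{equ_o1}), (\ref{equ_o2}) and $\|\Q-\X^{(n-1)}\|_{\mathcal F}\le2r$ gives
\[
h_n\le(1-\eta)h_{n-1}+18\eta ra+4\eta^2r^2.
\]
For $\eta=2/(n+1)$, this implies
\[
n(n+1)h_n\le(n-1)nh_{n-1}+36nra+16r^2.
\]
Summing over $n=1,\dots,T$ yields $h_T\le18ra+16r^2/(T+1)$. Finally,
\[
\fro{(\hX-\X)_\Omega}^2=\fro{\J^{(T)}+(\N)_\Omega}^2\le2h_T+4\fro{(\N)_\Omega}^2,
\]
which proves (\ref{equ_dec}).

\end{document}
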